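\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Coro}{Corollary}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Multivariate Generalized Gaussian Distributions With Unknown Shape: Uniqueness and a Sharp Existence Threshold for the Maximum Likelihood Estimator}
\author{Claude}
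\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the shape parameter of a multivariate generalized Gaussian distribution (MGGD) is given, the maximum likelihood estimator (MLE) of the scatter matrix is known to exist and to be unique as soon as the observations span $\R^p$. This paper treats the joint MLE of shape, scale and scatter. We first prove that, for all dimensions and sample sizes, almost every sample has at most one MLE. We then determine when it exists. For $N$ observations with true shape $\beta_0$ and $p\to\infty$, the probability of existence passes from zero to one at
$N^*=p+\beta_0\,p\log(\pi p/\beta_0)$,
within a window of width $o(p)$. Above this threshold the estimated shape is consistent. The likelihood equations have a different threshold, $N=(1+3\beta_0)p$. Between the two thresholds they have exactly two solutions, and neither is a global maximum.
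\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ultivariate} generalized Gaussian distributions (MGGDs), also called power exponential distributions \cite{Gomez}, form an elliptical family whose tails are governed by a shape parameter $\beta>0$. The Gaussian law corresponds to $\beta=1$, and the uniform law on an ellipsoid is the limit as $\beta\to\infty$. The family is a common model for wavelet coefficients of images. In such applications $\beta$ is estimated together with the scatter matrix \cite{Pascal}.

Estimation for a \emph{given} shape is well understood. The main theorem of Pascal, Bombrun, Tourneret and Berthoumieu \cite{Pascal} states that, for a given $\beta\in(0,1)$ and observations in general position, the maximum likelihood estimator (MLE) of the scatter matrix exists and is unique up to scale. Zhang, Wiesel and Greco \cite{ZWG} used geodesic convexity to extend this to every given $\beta>0$ and every spanning sample. The same equations define the $\ell_{2\beta}$ Lewis weights \cite{Lewis,SZ}. Algorithms for solving them are studied in \cite{CP,SH,Bouk,Padma}.

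Much less is known when the shape is estimated. An algorithm for the joint problem is proposed in \cite{Pascal} and assessed by simulation. The convex formulation of \cite{Ouzir} takes the shape as known or previously estimated. For univariate data, Meignen and Meignen \cite{Meignen} showed that small samples behave differently from large ones and gave a condition for the existence of the estimates. We are not aware of a uniqueness theorem for the joint multivariate problem, or of a result giving the number of observations it requires.

This paper supplies both. We remove the assumption that $\beta$ is known from the theorems of \cite{Pascal,ZWG}. Uniqueness then holds for almost every sample, though not for every sample in general position. Existence requires $N^*=p+\beta_0p\log(\pi p/\beta_0)$ observations, up to $o(p)$, whereas $p$ observations suffice for a known shape. We also count and locate the solutions of the likelihood equations.

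Several ideas come from earlier work. A sharp threshold for the existence of an MLE was obtained for logistic regression by Cand\`es and Sur \cite{CS}, by different methods. Proving almost sure uniqueness by differentiating with respect to the data is the principle of Cox \cite{Cox}. Comparisons of scatter M-estimators with weighted sample covariance matrices appear in \cite{CPS,ZCS}, and expansion properties of random samples are used to control Tyler's estimator in \cite{FM,LR}. In those works the weight function is fixed. The equation for $\beta$ depends on the exact variance of the small fluctuations of the weights, which we have to compute uniformly in $\beta$, up to $\beta=\infty$.

Section~\ref{sec:form} reduces the problem to a function of $\beta$ alone. Section~\ref{sec:main} states the theorems. Section~\ref{sec:outline} deduces them from four propositions, which are proved in the appendices. Section~\ref{sec:num} evaluates the thresholds in a few cases, and Section~\ref{sec:concl} concludes.

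\section{Problem formulation}\label{sec:form}

\subsection{Definitions}
Throughout, $a=p/(2\beta)$, and $V_p$ is the volume of the unit ball of $\R^p$. The centered MGGD with shape $\beta\in(0,\infty)$ and positive definite matrix $\Sig$ has density
\begin{equation}\label{pdf}
\frac{\exp\{-(\x^T\Sig^{-1}\x)^\beta\}}{V_p\,\Gamma(1+a)\,(\det\Sig)^{1/2}} .
\end{equation}
The scale $m$ and the scatter matrix $\M$ of \cite{Pascal} are recovered from $\Sig=2^{1/\beta}m\M$ and $\tr\M=p$. We assign the value $\beta=\infty$ to the uniform law on $\{\x:\x^T\Sig^{-1}\x\le1\}$. This law is not an MGGD. An \emph{MLE} always means a global maximizer of the likelihood over $\Sig$ and $\beta\in(0,\infty)$.

For $v\in\R^N$, we write $\av v=N^{-1}\sum_iv_i$, and functions of $v$ act coordinatewise. The power means are $\|v\|_q=\av{|v|^q}^{1/q}$, with $\|v\|_\infty=\max_i|v_i|$ and $\|v\|_0=\exp\av{\log|v|}$. In particular, $\|v\|_2$ is \emph{normalized} by $N$.

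\subsection{Stochastic representation}
A vector with density \eqref{pdf} is distributed as $\tau^{1/(2\beta)}\Sig^{1/2}\mb u$. Here $\mb u$ is uniform on the unit sphere, and $\tau$ is an independent gamma variable with shape $a$ and unit scale \cite{Gomez}.

\subsection{Estimation for known $\beta$}
Let $\x_1,\dots,\x_N\in\R^p$ with $N\ge p$. We use the hypothesis of \cite{Pascal}, which holds for Lebesgue almost every sample:
\begin{itemize}
\item[$(H)$] any $p$ of the $N$ observations are linearly independent.
\end{itemize}
For positive definite $\M$ and $\beta\in[0,\infty]$, put $y_i=\x_i^T\M^{-1}\x_i$ and
\begin{equation}\label{FG}
F(\beta,\M)=\tfrac12\log\det\M+\tfrac p2\log\|y\|_\beta,\qquad G(\beta)=\inf_{\M}F(\beta,\M).
\end{equation}
The function $F$ is unchanged when $\M$ is rescaled. For $\beta>0$, maximizing the average log-likelihood over the multiples $\Sig$ of $\M$ gives $c(a)-F(\beta,\M)-\log V_p$, where
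\[
c(a)=a\log a-a-\log\Gamma(1+a),\qquad c(0)=0 .
\]

We rely on two known results. First, if the sample spans $\R^p$ and $0<\beta<\infty$, the negative log-likelihood is geodesically convex in $\Sig$ and has a unique minimizer \cite[Theorem~1, Corollary~1]{ZWG}. Consequently the fixed point equation
\begin{equation}\label{FP}
\M=p\sum_{i=1}^Nw_i\frac{\x_i\x_i^T}{y_i},\qquad w_i=\frac{y_i^\beta}{\sum_ly_l^\beta},
\end{equation}
has exactly one solution up to scale, and this solution minimizes $F(\beta,\cdot)$. We denote its weight vector by $w(\beta)$. Second, the centered ellipsoid of least volume containing a spanning sample is unique \cite{John}. This settles the case $\beta=\infty$.

\subsection{Estimation for unknown $\beta$}
It remains to maximize the profile log-likelihood
\begin{equation}\label{profile}
\ell(\beta)=c\big(p/(2\beta)\big)-G(\beta),\qquad 0<\beta\le\infty .
\end{equation}
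With $\Psi$ the digamma function, define
\[
k(\beta)=\sum_{i=1}^Nw_i(\beta)\log\big(Nw_i(\beta)\big),\qquad j(\beta)=\Psi(1+a)-\log a=-c'(a).
\]
Proposition~\ref{pr:profile} will show that
\begin{equation}\label{score}
G'(\beta)=\frac{p\,k(\beta)}{2\beta^2},\qquad \ell'(\beta)=\frac{p}{2\beta^2}\big(j(\beta)-k(\beta)\big).
\end{equation}
The solutions of the likelihood equations therefore correspond one to one to the roots of $k=j$. The function denoted $\alpha(\beta)$ in \cite{Pascal} equals $Na(k-j)$ at the solution of \eqref{FP}.

Standard estimates for the gamma function show that $j$ is strictly increasing, that $\beta j'/j=1+O(1/a)$ as $a\to\infty$, and that
\begin{equation}\label{jc}
\frac{\beta}{p+\beta}<\log\Big(1+\frac\beta p\Big)<j(\beta)<\frac\beta p,\qquad
0<-c(a)-\frac12\log\frac{\pi p}{\beta}<\frac{\beta}{6p}.
\end{equation}
Since $j>0$, we also have $c\le0$.

\section{Statements of the main results}\label{sec:main}

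\subsection{Notations}
In asymptotic statements, $\beta_0>0$ and $\eps>0$ are fixed, $p\to\infty$, and $N=N(p)\ge p$. The observations are independent draws from \eqref{pdf} with shape $\beta_0$ and an arbitrary matrix $\Sig$. We set
\[
\kappa=\frac Np-1,\qquad \rho=\frac pN,\qquad \Lambda=(\log p)^2,\qquad N^*=p+\beta_0\,p\log\frac{\pi p}{\beta_0}.
\]
The abbreviation w.h.p.\ means ``with probability tending to one''. We write $X\prec Y$, or $X=\Ot(Y)$, if $|X|\le(\log p)^CY$ w.h.p.\ for a constant $C=C(\beta_0,\eps)$. The event is the same for all values of $\beta$, indices and test vectors appearing in the estimate. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The centering map on $\R^N$ is $\Pi v=v-\av v$.

\subsection{Contributions}
The first theorem makes no assumption on the law of the data.

\begin{Thm}\label{th:unique}
Let $N\ge p\ge1$ and $B\in(0,\infty]$.
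\begin{itemize}
\item[(i)] Under $(H)$, the likelihood attains its maximum over $\Sig$ and $\beta\in(0,B]$. Every solution of the likelihood equations satisfies $\beta<N-p$.
\item[(ii)] For Lebesgue almost every sample, this maximizer is unique. In particular, almost every sample has at most one MLE.
\item[(iii)] In (ii), ``almost every sample'' cannot be replaced by $(H)$. For $p=1$, some samples satisfying $(H)$ have two MLEs, both with shape in $(0,1)$.
\end{itemize}
\end{Thm}

Thus the MLE fails to exist only when the uniform law on the smallest enclosing ellipsoid has a higher likelihood than every MGGD. The next two theorems determine when this happens.

\begin{Thm}\label{th:roots}
Assume $\eps\le\kappa\le\Lambda$.
\begin{itemize}
\item[(i)] If $N\le(1+3\beta_0-\eps)p$, then w.h.p.\ the likelihood equations have no solution.
\item[(ii)] If $N\ge(1+3\beta_0+\eps)p$, then w.h.p.\ they have exactly two solutions: a local maximum with shape $\hat\beta_-$ and a saddle point with shape $\hat\beta_+$. Moreover, $\hat\beta_\pm=\beta_\pm(1+\Ot(p^{-1/4}))$, where $\beta_-<\kappa<\beta_+$ are the roots of
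\begin{equation}\label{roots}
\frac1\beta+\frac1\kappa+\frac\beta{\kappa^2}=\frac1{\beta_0}.
\end{equation}
\end{itemize}
\end{Thm}

The following threshold is our principal result. It places no restriction on the growth of $N\ge p$.

\begin{Thm}\label{th:threshold}
\begin{itemize}
\item[(i)] If $N\le N^*-\eps p$, then w.h.p.\ the MLE does not exist.
\item[(ii)] If $N\ge N^*+\eps p$, then w.h.p.\ the MLE exists and is unique. Its shape converges to $\beta_0$ in probability.
\end{itemize}
\end{Thm}

An upper bound on the shape restores existence and lowers the sample size needed for consistency.

\begin{Coro}\label{cor}
Fix $B\in(\beta_0,\infty)$ and assume $\kappa\ge\eps$. The maximizer of $\ell$ on $(0,B]$ converges to $\beta_0$ in probability if and only if $N/p\to\infty$.
\end{Coro}

\begin{rem}
A fixed point of the joint algorithm of \cite{Pascal} solves the likelihood equations. In case (i) of Theorem~\ref{th:roots}, that algorithm therefore has no fixed point w.h.p. In case (ii), the local maximum overestimates $\beta_0$ when $N/p$ stays bounded. By \eqref{roots}, the corrected estimator $(1/\hat\beta_-+1/\kappa+\hat\beta_-/\kappa^2)^{-1}$ is consistent throughout case (ii), including the range in which there is no MLE.
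\end{rem}

\section{Proof outline}\label{sec:outline}

\subsection{Proof of Theorem~\ref{th:unique}}
Write $\x_i=e^{z_i/2}\g_i$, where the $\g_i$ are fixed vectors satisfying $(H)$ and $z\in\R^N$ varies.

\begin{Prop}\label{pr:profile}
The following properties hold.
\begin{itemize}
\item[(P1)] $G$ is finite, nondecreasing and continuous in $\beta\in[0,\infty]$.
\item[(P2)] $G$ is a smooth and jointly convex function of $(a,z)\in(0,\infty)\times\R^N$, with $\partial_aG=-k$ and $\nabla_zG=\frac p2w$.
\item[(P3)] $k$ is nondecreasing in $\beta$, and $k\le\log(N/p)$.
\end{itemize}
\end{Prop}
\begin{IEEEproof}See Appendix~\ref{app:profile}.\end{IEEEproof}

By (P1) and \eqref{jc}, $\ell$ is continuous on $(0,\infty]$ and tends to $-\infty$ at $0$. Its maximum on $(0,B]$ is thus attained. At a root of $k=j$, (P3) and \eqref{jc} give $\log(1+\beta/p)<\log(N/p)$. This proves (i).

For (ii), each function $z\mapsto\ell(\beta;z)$ is $\frac p2$-Lipschitz for $\|\cdot\|_\infty$. The same is true of $V(z)=\max_{\beta\le B}\ell(\beta;z)$. By Rademacher's theorem, $V$ and $G(\infty;\cdot)$ are differentiable at almost every $z$. The samples at which this differentiability fails form a Borel set, which is null by Fubini's theorem in polar coordinates. Consider a sample outside this set.

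The convex functions $G(\beta;\cdot)$ converge pointwise to $G(\infty;\cdot)$. Every cluster point of their gradients at $z$ is therefore a subgradient of $G(\infty;\cdot)$. Hence $w(\beta)$ converges to $w(\infty):=\frac2p\nabla_zG(\infty;z)$, and the definition of $k$ extends continuously to $\beta=\infty$.

Suppose that $\beta_1<\beta_2\le B$ are both maximizers. The nonnegative functions $V-\ell(\beta_1;\cdot)$ and $V-\ell(\beta_2;\cdot)$ vanish at $z$, so
\[
w(\beta_1)=-\tfrac2p\nabla V(z)=w(\beta_2).
\]
Thus $k(\beta_1)=k(\beta_2)$, and $k$ is constant on $[\beta_1,\beta_2]$ by (P3). Since $\beta_1$ is an interior maximizer, this constant is $j(\beta_1)$. As $j$ is strictly increasing, \eqref{score} gives $\ell'>0$ on $(\beta_1,\beta_2)$, a contradiction. The maximizing shape is therefore unique, and it determines $\Sig$. Finally, any MLE is a maximizer for $B=\infty$, by continuity of $\ell$.

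The example for (iii) is given at the end of Appendix~\ref{app:profile}.

\subsection{Proof of Theorem~\ref{th:roots}}
The central estimate is a deterministic equivalent of $k$ with a uniform relative error.

\begin{Prop}\label{pr:main}
Assume $(1+\eps)p\le N\le p^3$. Let $J=(0,\infty)$ if $\kappa\le\Lambda$, and $J=(0,\Lambda]$ otherwise. Uniformly in $\beta\in J$,
\begin{equation}\label{kest}
k(\beta)=\frac{\beta^2\kappa(\kappa+\beta_0)}{p\,\beta_0(\kappa+\beta)^2}\big(1+\Ot(p^{-1/4})\big),\qquad
\frac{\beta k'(\beta)}{k(\beta)}=\frac{2\kappa}{\kappa+\beta}+\Ot(p^{-1/4}).
\end{equation}
\end{Prop}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

We look for the points where $R=k/j$ equals $1$. Put
\[
R_0(\beta)=\frac{\beta\kappa(\kappa+\beta_0)}{\beta_0(\kappa+\beta)^2}.
\]
For $\beta\ge\sqrt p$, \eqref{jc} and \eqref{kest} give $R\prec1/\beta+1/p$. Hence, whenever $\eps\le\kappa\le\Lambda$, all roots are smaller than $\sqrt p$ w.h.p. For $\beta\le\sqrt p$,
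\begin{equation}\label{Rest}
R=R_0\big(1+\Ot(p^{-1/4})\big),\qquad \frac{\beta R'}{R}=\theta(\beta)+\Ot(p^{-1/4}),\qquad
\theta(\beta):=\frac{\kappa-\beta}{\kappa+\beta}=\frac{\beta R_0'}{R_0}.
\end{equation}
Now $R_0=(1-\theta^2)(\kappa+\beta_0)/(4\beta_0)$. In case (i), this is at most $1-\eps/(4\beta_0)$, so there is no root.

In case (ii), $R_0(\kappa)\ge1+\eps/(4\beta_0)$. Since $R(0^+)=0$, $R(\kappa)>1$ and $R(\sqrt p)<1$, there is a root on each side of $\kappa$. At any root, $R_0=1+o(1)$, so $|\theta|$ is bounded away from zero. By \eqref{Rest}, $R'>0$ at every root below $\kappa$ and $R'<0$ at every root above $\kappa$. There is thus exactly one root on each side.

The equation $R_0=1$ is \eqref{roots}. The logarithmic slope $\theta$ of $R_0$ stays away from zero between $\hat\beta_\pm$ and $\beta_\pm$, which gives the stated error. Finally, by \eqref{score}, $\ell$ increases up to $\hat\beta_-$, decreases up to $\hat\beta_+$, and then increases. Hence $\hat\beta_-$ gives a local maximum of the likelihood and $\hat\beta_+$ gives a saddle point.

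\subsection{Proof of Theorem~\ref{th:threshold}}
Define
\[
D(\beta)=G(\beta)-G(0),\qquad d(\beta)=\frac{\beta(\kappa+\beta_0)}{2\beta_0(\kappa+\beta)},\qquad d(\infty)=\frac{\kappa+\beta_0}{2\beta_0}.
\]
In the setting of Proposition~\ref{pr:main}, \eqref{score} gives $D'=d'\,(1+\Ot(p^{-1/4}))$ on $J$. Since $d\prec1$ on $J$, integration gives
\begin{equation}\label{Dest}
\sup_{\beta\in J}|D(\beta)-d(\beta)|\to0\quad\text{in probability}.
\end{equation}
When $\kappa\le\Lambda$, this extends to $\beta=\infty$ by continuity. Two further propositions cover the remaining sample sizes.

\begin{Prop}\label{pr:large}
If $N>p^3$, then \eqref{Dest} holds with $J=(0,\Lambda]$.
\end{Prop}
\begin{IEEEproof}See Appendix~\ref{app:large}.\end{IEEEproof}

\begin{Prop}\label{pr:small}
If $N>p$ and $\kappa\to0$, then $\sup_\beta k(\beta)=O_P(1/p)$ and $D(\infty)=O_P(1)$.
\end{Prop}
\begin{IEEEproof}See Appendix~\ref{app:small}.\end{IEEEproof}

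Theorem~\ref{th:unique} gives uniqueness and shows that there is no MLE when $N=p$. By passing to subsequences, it suffices to treat three cases.

\emph{Case 1: $\kappa$ has a finite limit.} Then $D(\infty)=O_P(1)$, and w.h.p.\ all roots of $k=j$ are below $\sqrt p$. For a zero limit, this follows from Proposition~\ref{pr:small} and \eqref{jc}. For a positive limit, it follows from \eqref{Dest} and the preceding subsection. At every root,
\[
\ell(\infty)-\ell(\beta)\ge-c(a)-D(\infty)\ge\tfrac14\log p-O_P(1).
\]
So w.h.p.\ there is no MLE.

\emph{Case 2: $\kappa\to\infty$ and $\kappa\le\Lambda$.} By Theorem~\ref{th:roots}, the maximum of $\ell$ is at $\hat\beta_-$ or at $\infty$, and $\hat\beta_-\to\beta_0$. Since $d(\beta_0)=\frac12$, \eqref{jc} and \eqref{Dest} yield
\[
\ell(\hat\beta_-)-\ell(\infty)=-\frac12\log\frac{\pi p}{\beta_0}-\frac12+\frac{\kappa+\beta_0}{2\beta_0}+o_P(1)
=\frac{N-N^*}{2\beta_0p}+o_P(1).
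\]
This proves both assertions in this case.

\emph{Case 3: $\kappa>\Lambda$.} Uniformly for $0<\beta\le\Lambda$,
\begin{equation}\label{lim}
\ell(\beta)-\ell(\beta_0)=\tfrac12\log(\beta/\beta_0)+\tfrac12-d(\beta)+o_P(1).
\end{equation}
On this range $d(\beta)\ge\beta/(4\beta_0)$, and $d(\beta)\to\beta/(2\beta_0)$ uniformly on bounded sets. The function $\log u+1-u$ is negative except at $u=1$. Hence the maximizers of $\ell$ on $(0,\Lambda]$ converge to $\beta_0$. For $\Lambda\le\beta\le\infty$, the bound $c\le0$ and the monotonicity of $D$ give
\[
\ell(\beta)-\ell(\beta_0)\le\tfrac12\log p-\Lambda/(4\beta_0)+O_P(1),
\]
which is negative w.h.p. So the MLE exists and its shape is consistent.

\subsection{Proof of Corollary~\ref{cor}}
If $\kappa\to\infty$, then \eqref{lim} holds on $(0,B]$ and gives consistency. Otherwise, $\kappa$ has a finite positive limit along a subsequence. The inequality $R_0(\beta)\ge1$ is equivalent to $1/\beta+1/\kappa+\beta/\kappa^2\le1/\beta_0$. Hence there is $\delta\in(0,B-\beta_0)$ such that $R_0\le1-\delta$ on $(0,\beta_0+\delta]$ for large $p$ in the subsequence. By \eqref{Rest}, $\ell$ is w.h.p.\ strictly increasing on this interval, which rules out consistency.

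\section{Numerical illustration}\label{sec:num}
The table gives the two thresholds, rounded to integers. These are evaluations of the asymptotic formulas, not simulation results.

\begin{center}
\begin{tabular}{|c|cc|cc|}
\hline
 & \multicolumn{2}{c|}{$p=100$} & \multicolumn{2}{c|}{$p=1000$}\\
$\beta_0$ & $(1+3\beta_0)p$ & $N^*$ & $(1+3\beta_0)p$ & $N^*$\\
\hline
0.2 & 160 & 247 & 1600 & 2932\\
0.5 & 250 & 422 & 2500 & 5373\\
1 & 400 & 675 & 4000 & 9052\\
\hline
\end{tabular}
\end{center}

For example, take Gaussian data with $N=5p$ and $p\to\infty$. The two solutions of the likelihood equations have shapes tending to $6\mp2\sqrt5$, that is, about $1.53$ and $10.47$. The true shape is $1$, and the MLE does not exist.

\section{Conclusion}\label{sec:concl}
For a centered MGGD with unknown shape, almost every sample has at most one MLE. In high dimension, the MLE exists once $N$ exceeds $p+\beta_0p\log(\pi p/\beta_0)$, up to $o(p)$. A biased local maximum appears earlier, at $N=(1+3\beta_0)p$, and its bias can be removed in closed form. We have not determined the probability of existence inside the transition window, and we have not treated an unknown location.

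\appendices

\section{Proof of Proposition~\ref{pr:profile}}\label{app:profile}

\emph{Property (P1).} Power means increase with $\beta$, and $N^{-1/\beta}\|y\|_\infty\le\|y\|_\beta\le\|y\|_\infty$. So $G$ is nondecreasing and continuous at $\infty$. Exchanging the infima over $\beta$ and $\M$ gives continuity at $0$. Continuity on $(0,\infty)$ follows from (P2).

For a set $I$ of $p$ indices, let $\mb X_I$ be the matrix with columns $\x_i$, $i\in I$. Hadamard's inequality gives $\det\M\prod_{i\in I}y_i\ge(\det\mb X_I)^2$, which is positive by $(H)$. Averaging the logarithms over all $I$ bounds $F(0,\M)$ from below, independently of $\M$. Thus $G(0)$ is finite.

\emph{An equation in $\R^N$.} For $t\in\R^N$, define
\[
\mb S(t)=\sum_ie^{t_i}\g_i\g_i^T,\qquad P_{il}(t)=e^{(t_i+t_l)/2}\,\g_i^T\mb S(t)^{-1}\g_l,\qquad h_i(t)=P_{ii}(t),\qquad K_{il}(t)=\frac{P_{il}(t)^2}{h_i(t)}.
\]
The matrix $\mb P(t)$ is an orthogonal projection of rank $p$. Hence $0<h_i\le1$, $\sum_ih_i=p$, and $\K(t)$ is a stochastic matrix. By Schur's product theorem, $\K(t)$ is similar to a positive semidefinite matrix, so its spectrum lies in $[0,1]$. Direct differentiation shows that the Jacobian of $t\mapsto\log h(t)$ is $\I-\K(t)$.

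For $\M=\mb S(t)$, the vector $v=\log y$ equals $z+\log h(t)-t$. Consider the equation
\begin{equation}\label{teq}
\Pi\big[(1-\beta)\log h(t)+\beta t-\beta z\big]=0,\qquad\av t=0 .
\end{equation}
It says that $\log h-\beta v$ is constant, that is, $h=pw$. Since $e^{t_i}\g_i\g_i^T=h_i\x_i\x_i^T/y_i$, any solution makes $\mb S(t)$ a solution of \eqref{FP}, and it satisfies $t=\Pi(z+(\beta-1)v)$. Conversely, let $\M$ solve \eqref{FP} and put $t=\Pi(z+(\beta-1)\log y)$. Then $\mb S(t)$ is proportional to $\M$ and $h(t)$ is proportional to $y^\beta$, so $t$ solves \eqref{teq}. Thus \eqref{teq} has exactly one solution $t(\beta)$, and $t(1)=\Pi z$.

\emph{Property (P2).} The Jacobian of \eqref{teq} in $t$ is $\Pi(\I+(\beta-1)\K(t))$. The matrix $\I+(\beta-1)\K(t)$ has eigenvalues at least $\min(1,\beta)$, and it maps the constant vectors onto themselves. The Jacobian is therefore invertible on centered vectors. By the implicit function theorem, $t$ is smooth in $(\beta,z)$, and so is $G$. Write
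\begin{equation}\label{persp}
F=\tfrac12\log\det\M+a\log\av{\exp(pv/(2a))},\qquad v_i=z_i+\log\g_i^T\M^{-1}\g_i .
\end{equation}
At the minimizing $\M$, the derivatives of $G$ equal the partial derivatives of $F$. These are $-k$ in $a$ and $\frac p2w$ in $z$.

Any two positive definite matrices are joined by a path $\M_s=\M_0^{1/2}e^{s\mb Z}\M_0^{1/2}$, $0\le s\le1$, with $\mb Z$ symmetric. As in \cite{ZWG}, $\log\det\M_s$ is affine in $s$ and $\log\g_i^T\M_s^{-1}\g_i$ is convex. The last term of \eqref{persp} is nondecreasing in each $v_i$. It is also jointly convex in $(a,v)$, being the perspective of a convex function. So $F$ is convex in $s$ when $\M$ follows such a path and $(a,z)$ follows a segment. Taking minimizers at the two endpoints proves the convexity of $G$.

\emph{Property (P3).} Convexity in $a$ makes $k$ nondecreasing in $\beta$. The bound follows from $w_i=h_i/p\le1/p$. \hfill$\blacksquare$

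\medskip
\emph{Example for Theorem~\ref{th:unique}(iii).} Let $p=1$. Let $\chi$ be a sample of $n$ nonzero numbers with least modulus $r$, and let $\chi_s$ be obtained by adding a point $s\in(0,r]$. Since $G=a\log\av{|x|^{2\beta}}$,
\begin{equation}\label{add}
\ell_\chi(\beta)\le\ell_{\chi_s}(\beta)\le\ell_\chi(\beta)+\frac{\log(1+1/n)}{2\beta}.
\end{equation}
The upper bound is the pointwise limit as $s\to0$. It is unbounded as $\beta\to0$, because $\ell_\chi(\beta)=\frac12\log\beta+O(1)$ there. Hence all maximizers of $\ell_{\chi_s}$ tend to $0$ with $s$.

Applying this to $\chi=(1)$ gives a two-point sample whose profile $\ell_0$ has all its maximizers in $(0,1)$. Let $r$ be its least modulus. Choose $\beta_1<1$ so small that $c(a)-\log r<\max\ell_0$ for $\beta\le\beta_1$. In particular, $\ell_0(\beta_1)<\max\ell_0$. Now let $\chi$ consist of many copies of the two-point sample, so that $\ell_\chi=\ell_0$. With enough copies, the right side of \eqref{add} is below $\max\ell_0$ on $\{\beta_1\}\cup[1,\infty]$.

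For every $s\in(0,r]$, the maximizers of $\ell_{\chi_s}$ then lie in $(0,\beta_1)\cup(\beta_1,1)$. For small $s$ they lie in the first interval. For $s=r$ they lie in the second, since $\ell_{\chi_r}\le c(a)-\log r$. The set of $s$ having a maximizer in a given one of these intervals is closed in $(0,r]$. Indeed, the profile is jointly continuous, and it tends to $-\infty$ as $\beta\to0$ locally uniformly in $s$. By connectedness, the two sets intersect. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:main}}\label{app:main}

An invertible linear transformation of the data adds a constant to $G$ and leaves $w$ unchanged. We may therefore take
\[
\x_i=e^{z_i/2}\g_i,\qquad z_i=\beta_0^{-1}\log\gamma_i-\log(|\g_i|^2/p).
\]
Here the $\g_i$ are standard Gaussian vectors, the $\gamma_i$ are gamma variables with shape $a_0=p/(2\beta_0)$ and mean one, and all are independent. Let $\mb Y$ be the matrix with rows $\g_i^T$. Then $\mb P=\mb P(0)$ projects onto the column space of $\mb Y$, which is uniformly distributed. Put
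\[
\eta_i=\log(P_{ii}/\rho),\qquad\mb E=\K(0)-\rho\I,\qquad\zeta=\Pi\big((1-\rho)z+\eta\big).
\]
The symbol $\Ot_q(\delta)$ denotes a vector $e$ with $\|e\|_q\prec\delta$.

We use two standard concentration inequalities. A gamma variable with shape $b$ and mean one differs from $1$ by more than $u\in(0,1)$ with probability at most $2e^{-bu^2/4}$. If $\mb O$ is uniform on $SO(N)$, $N\ge3$, and $f$ is $L$-Lipschitz for the Frobenius norm, then \cite[Ch.~5]{Meckes}
\begin{equation}\label{conc}
\Pr\big(|f(\mb O)-\E f(\mb O)|\ge Lu\big)\le2e^{-c_1Nu^2},
\end{equation}
where $c_1>0$ is an absolute constant.

\begin{Lem}\label{le:taylor}
There is an absolute constant $C$ such that, for $\|t\|_\infty\le1$ and all $q\in\R^N$,
\[
\|(\K(t)-\K(0))q\|_\infty\le C\|t\|_\infty\|q\|_\infty,\qquad
\|\log(h(t)/\rho)-\eta-(1-\rho)t+\mb Et\|_\infty\le C\|t\|_\infty^2 .
\]
\end{Lem}
\begin{IEEEproof}
After a linear change of coordinates, $\mb S(0)=\I$. With $\mb T(t)=\sum_le^{t_l}q_l\g_l\g_l^T$, we have
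\[
(\K(t)q)_i=\frac{\g_i^T\mb S(t)^{-1}\mb T(t)\mb S(t)^{-1}\g_i}{\g_i^T\mb S(t)^{-1}\g_i}.
\]
The first bound follows from $\|\mb S(t)^{-1}-\I\|_{\rm op}\le2\|t\|_\infty$, $\mb S(t)^{-1}\ge e^{-1}\I$, $\|\mb T(0)\|_{\rm op}\le\|q\|_\infty$ and $\|\mb T(t)-\mb T(0)\|_{\rm op}\le2\|t\|_\infty\|q\|_\infty$. The second follows by integrating the Jacobian $\I-\K$ from $0$ to $t$.
\end{IEEEproof}

\begin{Lem}\label{le:E}
If $p<N\le p^3$, then $\|z\|_\infty+\|\eta\|_\infty\prec p^{-1/2}$. Moreover, for all $q$ with $\av q=0$,
\[
\|\mb Eq\|_\infty\prec\|q\|_2+p^{-1/2}\|q\|_\infty,\qquad\|\mb Eq\|_2\prec p^{-1/4}\|q\|_2 .
\]
\end{Lem}
\begin{IEEEproof}
Each $P_{ii}$ is distributed as $\chi^2_p/(\chi^2_p+\chi^2_{N-p})$, with independent chi-square variables. The gamma tail bound and a union bound give the first claim.

The vector $(P_{il})_{l\ne i}$ is rotation invariant and has squared length at most $P_{ii}$. Concentration on the sphere gives $P_{il}^2\prec\rho/N$, hence $K_{il}(0)\prec1/N$ for $l\ne i$. Also $K_{ii}(0)-\rho=P_{ii}-\rho\prec p^{-1/2}$. This proves the bound on $\|\mb Eq\|_\infty$.

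Let $\mu=\E P_{12}^2\le\rho/(N-1)$. Let $\mb Q$ have zero diagonal and off-diagonal entries $P_{il}^2-\mu$. For centered $q$,
\[
(\mb Eq)_i=(P_{ii}-\rho-\mu/P_{ii})\,q_i+(\mb Qq)_i/P_{ii}.
\]
It thus suffices to prove $\|\mb Q\|_{\rm op}\prec\rho p^{-1/4}$.

Write $\mb P=\mb O\diag(\I_p,\mb 0)\mb O^T$ with $\mb O$ uniform on $SO(N)$. For $\sigma,\sigma'\in\{\pm1\}^N$, the function
\[
\sum_{i,l}\sigma_i\sigma'_lP_{il}^2=\tr\big(\diag(\sigma)\,\mb P\diag(\sigma')\,\mb P\big)
\]
is $4\sqrt p$-Lipschitz in $\mb O$, because $\|\mb P\|_F=\sqrt p$. Apply \eqref{conc} with a large constant $u$. W.h.p., all $4^N$ of these functions are within $O(\sqrt p)$ of their means. Since $\E P_{ii}^2=\rho^2(1+O(1/p))$, the diagonal terms contribute at most $\sum_i|P_{ii}^2-\E P_{ii}^2|\prec N\rho^2p^{-1/2}\le\sqrt p$. For the usual unnormalized sequence spaces, we obtain
\[
\|\mb Q\|_{\ell^\infty\to\ell^1}\prec\sqrt p,\qquad\|\mb Q\|_{\ell^1\to\ell^\infty}=\max_{i,l}|Q_{il}|\prec\rho^2/p .
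\]
By the Riesz--Thorin theorem, $\|\mb Q\|_{\rm op}$ is at most a constant times the geometric mean of these two norms. Hence $\|\mb Q\|_{\rm op}\prec\rho p^{-1/4}$.
\end{IEEEproof}

\begin{Lem}\label{le:var}
If $(1+\eps)p\le N\le p^3$, then
\[
\|\zeta\|_2^2=(1-\rho)^2\,\frac2p\Big(\frac1{\beta_0}+\frac1\kappa\Big)\big(1+\Ot(p^{-1/2})\big).
\]
\end{Lem}
\begin{IEEEproof}
Expanding the logarithms in $z$ and $\eta$ gives $\zeta/(1-\rho)=\Pi s-\Pi\xi+\Ot_\infty(1/p)$, where
\[
s_i=\frac{\gamma_i-1}{\beta_0},\qquad\xi_i=A_{ii},\qquad\mb A=\frac{\mb Y\mb Y^T}p-\frac{\mb P}{\rho(1-\rho)}.
\]
Let $\mb W=\mb Y^T\mb Y-N\I_p$. The eigenvalues of $\mb A$ are those of $\mb W/p-\I_p/(1-\rho)$, together with $N-p$ zeros.

The gamma tail bound gives $\tr\mb W\prec\sqrt{Np}$ and $W_{ii}\prec\sqrt N$. Given the $i$th column of $\mb Y$, the sum $\sum_{l\ne i}W_{il}^2$ is distributed as $(N+W_{ii})\chi^2_{p-1}$. Hence $\|\mb W\|_F^2=Np^2(1+\Ot(p^{-1/2}))$, and
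\[
\tr\mb A^2-\frac{(\tr\mb A)^2}N=N+\frac{p-\rho p}{(1-\rho)^2}+\Ot(Np^{-1/2})=\frac N{1-\rho}\big(1+\Ot(p^{-1/2})\big).
\]
The standard bound $\|\mb Y\|_{\rm op}\le3\sqrt N$, valid w.h.p., gives $\|\mb A\|_{\rm op}\prec N/p$.

The matrix $\mb A$ has the same law as $\mb O\mb A\mb O^T$, with $\mb O$ uniform and independent of $\mb A$. Condition on $\mb A$, and let $f(\mb O)$ be the $\|\cdot\|_2$ norm of the centered diagonal of $\mb O\mb A\mb O^T$. Then $\E f^2$ is the variance of $\mb u^T\mb A\mb u$ for $\mb u$ uniform on the sphere of $\R^N$:
\[
\E f^2=\frac{2\big(\tr\mb A^2-(\tr\mb A)^2/N\big)}{N(N+2)}=\frac2{\kappa p}\big(1+\Ot(p^{-1/2})\big).
\]
The Lipschitz constant of $f$ is at most $2\|\mb A\|_{\rm op}/\sqrt N\prec\sqrt N/p$. By \eqref{conc}, both $f-\E f$ and the standard deviation of $f$ are $\Ot(1/p)$. Therefore $\|\Pi\xi\|_2=\sqrt{2/(\kappa p)}+\Ot(1/p)$.

The $s_i$ are independent of each other and of $\xi$. They have mean zero, variance $2/(\beta_0p)$ and fourth moment $O(p^{-2})$. Chebyshev's inequality gives $\|\Pi s\|_2^2=2/(\beta_0p)+\Ot(p^{-3/2})$ and $\av{s\,\Pi\xi}\prec p^{-3/2}$. The lemma follows.
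\end{IEEEproof}

We now solve \eqref{teq} to first order. Let $t=t(\beta)$ and $v=z+\log h(t)-t$, and put
\[
\omega=\beta\Pi v=\Pi\log h(t),\qquad b_0=\frac{1+\kappa}{\kappa+\beta}=\frac1{1+(\beta-1)\rho},\qquad b_1=\beta b_0 .
\]

\begin{Lem}\label{le:boot}
Let $p<N\le p^3$, and let $J$ be an interval containing $1$ on which $b_0+b_1\prec1$. Uniformly on $J$, the vectors $t$, $\Pi v$ and $\omega$ are $\Ot_\infty(p^{-1/2})$, and
\[
\Pi v=b_0\zeta+\Ot_2(p^{-3/4}),\qquad\omega=b_1\zeta+\Ot_2(p^{-3/4}),\qquad k=\tfrac12\|\omega\|_2^2\big(1+\Ot(p^{-1/2})\big).
\]
\end{Lem}
\begin{IEEEproof}
Define the vector $e$ by $\log(h(t)/\rho)=\eta+(1-\rho)t+e$. Equation \eqref{teq} becomes
\begin{equation}\label{tlin}
t=\Pi\big[b_1z+(b_1-b_0)(\eta+e)\big].
\end{equation}
Work on the event of Lemma~\ref{le:E}. Consider any $\beta\in J$ at which $\|t\|_\infty\le p^{-2/5}$. By Lemma~\ref{le:taylor}, $e=-\mb Et+\Ot_\infty(p^{-4/5})$. Then \eqref{tlin} gives $\|t\|_2\prec p^{-1/2}+p^{-1/4}\|t\|_2$, so $\|t\|_2\prec p^{-1/2}$. Lemma~\ref{le:E} now gives
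\[
\|e\|_2\prec p^{-3/4},\qquad\|e\|_\infty\prec p^{-1/2}.
\]
Inserting the second bound in \eqref{tlin} yields $\|t\|_\infty\prec p^{-1/2}$.

For large $p$, the continuous function $\beta\mapsto\|t(\beta)\|_\infty$ therefore never takes the value $p^{-2/5}$ on $J$. It is below this value at $\beta=1$, where $t=\Pi z$. So the bounds above hold on all of $J$. The claims on $\Pi v=\Pi(z+\eta-\rho t+e)$ and $\omega=\Pi(\eta+(1-\rho)t+e)$ follow by substituting \eqref{tlin}.

Finally, $w$ is proportional to $\exp(\omega)$. With $\varphi(u)=\log\av{\exp(u\omega)}$, we have $k=\varphi'(1)-\varphi(1)=\int_0^1u\varphi''(u)\,du$. Here $\varphi''(u)$ is the variance of $\omega$ under weights equal to $N^{-1}(1+O(\|\omega\|_\infty))$. Thus $\varphi''(u)=\|\omega\|_2^2(1+O(\|\omega\|_\infty))$.
\end{IEEEproof}

\medskip
\noindent\underline{End of the proof of Proposition~\ref{pr:main}}

Since $\kappa\ge\eps$, we have $b_0\le1+1/\eps$ and $b_1\le(1+1/\eps)\min(\beta,\kappa)$. So Lemma~\ref{le:boot} applies on $J$. Adding its two expansions gives
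\[
(1+\beta)\Pi v=(1+\beta)b_0\zeta+\Ot_2(p^{-3/4}),\qquad\|(1+\beta)\Pi v\|_\infty\prec p^{-1/2}.
\]
Now $(1+\beta)b_0\ge1$, and $\|\zeta\|_2$ is of exact order $p^{-1/2}$ by Lemma~\ref{le:var}. With $\nu=\|\Pi v\|_2$, it follows that
\begin{equation}\label{nu}
\nu=b_0\|\zeta\|_2\big(1+\Ot(p^{-1/4})\big),\qquad\|\Pi v\|_\infty\prec\nu,\qquad k=\tfrac12\beta^2\nu^2\big(1+\Ot(p^{-1/2})\big).
\end{equation}
Since $b_0(1-\rho)=\kappa/(\kappa+\beta)$, Lemma~\ref{le:var} gives the first formula of \eqref{kest}.

For the second, differentiate \eqref{teq} in $\beta$ to get $\Pi(\I+(\beta-1)\K(t))t'=\Pi v$. With $q=t'/b_0$ and $\mb E_t=\K(t)-\rho\I$, this reads
\[
q=\Pi v-(b_1-b_0)\,\Pi\mb E_tq .
\]
Lemmas~\ref{le:taylor} and~\ref{le:E} give
\[
\|\mb E_tq\|_\infty\prec\|q\|_2+p^{-1/2}\|q\|_\infty,\qquad\|\mb E_tq\|_2\prec p^{-1/4}\|q\|_2+p^{-1/2}\|q\|_\infty .
\]
The first bound and \eqref{nu} imply $\|q\|_\infty\prec\nu+\|q\|_2$. The second then implies $\|\mb E_tq\|_2+\|q-\Pi v\|_2\prec p^{-1/4}(\nu+\|q\|_2)$. In particular, $\|q\|_2\le2\nu$. Consequently,
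\[
(\log w)'=(\I-\K(t))t'=b_0\big((1-\rho)q-\mb E_tq\big)=\frac\kappa{\kappa+\beta}\big(\Pi v+\Ot_2(p^{-1/4}\nu)\big).
\]
Since $\sum_iw_i'=0$ and $Nw_i=1+\Ot(p^{-1/2})$,
\[
k'=\sum_iw_i(\log w_i)'\,\omega_i=\frac\kappa{\kappa+\beta}\,\beta\nu^2\big(1+\Ot(p^{-1/4})\big).
\]
Dividing by the expression for $k$ in \eqref{nu} completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:large}}\label{app:large}

Let $\mb u_1,\dots,\mb u_N$ be unit vectors of $\R^p$, let $\lambda$ be a probability vector, and let $\mb u$ be uniform on the sphere. Put
\[
\Delta=\Big\|\sum_i\lambda_i\mb u_i^{\otimes2}-\E\mb u^{\otimes2}\Big\|_F+\Big\|\sum_i\lambda_i\mb u_i^{\otimes4}-\E\mb u^{\otimes4}\Big\|_F .
\]
If the $\mb u_i$ are independent, uniform and independent of $\lambda$, then
\begin{equation}\label{Delta}
\E(\Delta^2\mid\lambda)\le4\sum_i\lambda_i^2 .
\end{equation}
The next lemma is a simple form of the local strong convexity argument used for Tyler's estimator in \cite{FM}.

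\begin{Lem}\label{le:tyler}
If $\Delta\le1/(20(p+2))$ and $\det\M=1$, then $\sum_i\lambda_i\log\mb u_i^T\M^{-1}\mb u_i\ge-4(p+2)\Delta^2$.
\end{Lem}
\begin{IEEEproof}
We may assume $\M\ne\I$. Write $\M^{-1}=e^{s\mb Z}$, where $s>0$ and $\mb Z$ is symmetric with $\tr\mb Z=0$ and $\|\mb Z\|_F=1$. Let $f(s)$ be the sum to be bounded. Each logarithm is the cumulant generating function of a variable with values in $[-1,1]$. So $f$ is convex and $|f'''|\le2f''$. Moreover, $f(0)=0$, $|f'(0)|\le\Delta$, and
\[
f''(0)=\sum_i\lambda_i\big(\mb u_i^T\mb Z^2\mb u_i-(\mb u_i^T\mb Z\mb u_i)^2\big)\ge\frac1p-\frac2{p(p+2)}-\Delta\ge\frac{0.95}{p+2}.
\]
Hence $f''\ge1/(8(p+2))$ on $[0,1]$. This gives $f\ge-4(p+2)\Delta^2$ on $[0,1]$ and $f'(1)>0$. Convexity extends the bound to all $s>0$.
\end{IEEEproof}

\medskip
\noindent\underline{End of the proof of Proposition~\ref{pr:large}}

We may take $\x_i=\gamma_i^{1/(2\beta_0)}\mb u_i$, with $\gamma_i$ and $a_0$ as in Appendix~\ref{app:main} and with independent uniform $\mb u_i$. Let $b=\beta/\beta_0$, and choose $\lambda_i$ proportional to $\gamma_i^b$. For $\det\M=1$, Jensen's inequality gives
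\[
F(\beta,\M)\ge F(\beta,\I)+\tfrac p2\sum_i\lambda_i\log\mb u_i^T\M^{-1}\mb u_i .
\]
Whenever Lemma~\ref{le:tyler} applies, we thus have
\begin{equation}\label{sandwich}
F(\beta,\I)-2p(p+2)\Delta^2\le G(\beta)\le F(\beta,\I).
\end{equation}
Here $F(\beta,\I)=(a_0/b)\log\av{\gamma^b}$ for $\beta>0$, and $F(0,\I)=a_0\av{\log\gamma}$.

Let $\beta$ range over the $O(\log^3p)$ integer multiples of $1/\log p$ in $[0,2\Lambda]$. On this grid,
\[
\log\E\gamma_1^b=\int_0^b\big(\Psi(a_0+s)-\log a_0\big)\,ds=\frac{b(b-1)}{2a_0}+O\Big(\frac{b(1+b)^2}{a_0^2}\Big),
\]
and the same formula holds with $2b$ in place of $b$. In particular, $\E\gamma_1^b$ and $\E\gamma_1^{2b}$ tend to $1$. Since $N>p^3$, the inequalities of Chebyshev and Markov, together with \eqref{Delta}, give successively
\[
|\av{\gamma^b}-\E\gamma_1^b|\le p^{-5/4},\qquad\av{\gamma^{2b}}\le p^{1/4},\qquad\sum_i\lambda_i^2\le\frac{2p^{1/4}}N,\qquad\Delta\le p^{-5/4},
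\]
outside an event of probability $O(p^{-1/4})$ for each grid point.

By a union bound and \eqref{sandwich}, $G(\beta)=(b-1)/2+o_P(1)$ uniformly over the positive grid points. This also holds at $\beta=0$, since $\E\log\gamma_1=-1/(2a_0)+O(a_0^{-2})$ and $\log\gamma_1$ has variance $O(1/p)$. As $G$ is monotone, $D(\beta)=\beta/(2\beta_0)+o_P(1)$ uniformly on $(0,\Lambda]$. On this interval, $d(\beta)=\beta/(2\beta_0)+O(\Lambda^2/\kappa)$, which proves \eqref{Dest}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:small}}\label{app:small}

We keep the notation of Appendix~\ref{app:main}. For $\kappa\le1$ and $\beta\ge1$, we have $b_0\le1$ and $b_1\le2$. So Lemma~\ref{le:boot} applies on $[1,\infty)$. Each $z_i$ and $\eta_i$ is a combination of the logarithms of two gamma variables with mean one and shape of order $p$. Hence $\E z_i^2+\E\eta_i^2=O(1/p)$, and $\|z\|_2+\|\eta\|_2=O_P(p^{-1/2})$.

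It follows that $\sup_{\beta\ge1}\|\omega\|_2=O_P(p^{-1/2})$. By (P3), $\sup_{\beta>0}k=O_P(1/p)$. Integrating \eqref{score} gives $G(\infty)-G(1)=O_P(1)$. It remains to bound $D(1)$.

Let $\Phi(t)=\log\det(\rho\,\mb S(t))$. This function is convex, with gradient $h$ and Hessian $\diag(h)(\I-\K)$. We claim that
\begin{equation}\label{dual}
2G(1)=\Phi(z),\qquad2G(0)=\inf_{\av t=0}\Phi(z+t).
\end{equation}
The first identity holds because $\M=\rho\,\mb S(z)$ solves \eqref{FP} for $\beta=1$ and has $\av y=1$. For the second, take any $\M$ and put $t=-\Pi\log y$. Then $\tr(\M^{-1}\rho\,\mb S(z+t))=p\|y\|_0$. The arithmetic--geometric mean inequality gives $\Phi(z+t)\le2F(0,\M)$. Conversely, take any centered $t$ and put $\M=\rho\,\mb S(z+t)$. Then $\av{e^ty}=1$, so $\|y\|_0\le1$ and $2F(0,\M)\le\Phi(z+t)$.

By \eqref{dual},
\[
2D(1)=\big[\Phi(\Pi z)-\Phi(0)\big]+\Big[\Phi(0)-\inf_{\av t=0}\Phi(t)\Big].
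\]
By convexity, the first bracket is at most
\[
h(\Pi z)^T\Pi z=p\,\av{(Nw(1)-1)\,\Pi z}=O\big(p\,\|\omega(1)\|_2\|z\|_2\big)=O_P(1).
\]

For the second bracket, let the columns of $\mb U$ and $\mb V$ be orthonormal bases of the column space of $\mb Y$ and of its orthogonal complement. For centered $t$, Jacobi's identity for complementary minors gives
\[
\Phi(t)-\Phi(0)=\log\det\big(\mb U^T\diag(e^t)\mb U\big)=\log\det\big(\mb V^T\diag(e^{-t})\mb V\big).
\]
The column space of $\mb V$ is uniformly distributed and has dimension $n=N-p$. By \eqref{dual} with $z=0$, the second bracket therefore has the law of $2D(1)$ for $N$ standard Gaussian observations in $\R^n$.

Here $N/n\to\infty$. Passing to a subsequence, either $n\to\infty$ or $n$ is constant. If $n\to\infty$, Propositions~\ref{pr:main} and~\ref{pr:large} apply in dimension $n$ with $\beta_0=1$, and \eqref{Dest} shows that the bracket tends to $1$ in probability. If $n$ is constant, \eqref{Delta} and \eqref{sandwich} in dimension $n$ bound it by $2F(1,\I)-2F(0,\I)+o_P(1)$. This is $O_P(1)$ by the law of large numbers. In both cases $D(1)=O_P(1)$. \hfill$\blacksquare$

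\end{document}
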